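# The Capacity Loss of Fixed Link Rates in MANETs with Outages and Retransmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giovanidis and Stańczak derived the capacity region of a mobile ad-hoc network (MANET) with Rayleigh outages and hop-by-hop retransmissions, for links that may change their rate in every slot. Their distributed power control, however, requires one fixed rate per link. We determine how much can be gained by removing this restriction. Path gains are arbitrary, powers may vary from slot to slot between zero and a per-node budget, and the fixed rates are arbitrary positive numbers chosen with knowledge of the traffic. For networks of $N$ nodes in which no link has mean SNR above $S$, the worst-case factor lost through fixed rates is shown to be
$$\Theta\big((\ln\ln\ln N)^2+\min\{\ln N,\ \ln\ln S\}\big).$$
The upper bound holds even if each node addresses a single receiver per slot. It improves on the factor $O(\ln N)$ obtained by rounding rates to powers of two. Two families of examples give the matching lower bound, and one of them shows that the loss is unbounded even when every SNR is at most $1$. The same order holds in the SINR threshold model without fading.

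## I. Introduction

We study multi-hop wireless networks whose transmitters know the fading statistics but not the fading realizations. The scheduled rate of a link then matters twice, since a higher rate carries more data and also causes more retransmissions. Building on [2], [3], Giovanidis and Stańczak [1] expressed the capacity region of such a network through goodputs, with the rate of each link optimized for each power allocation. To obtain a distributed scheduler they then let each node select a single receiver, and they fixed the rate of every link (Assumptions 1 and 3 in [1, Sec. VI]). The extension to variable rates was left open. Our question is how much capacity any such extension can recover.

The benefit of multiple rates in mesh networks is examined numerically in [5]. In [6] flexible rates are reduced to individual SINR thresholds by rounding to powers of two, at a cost logarithmic in the number of links. In [7] rate control in noise-free doubling metrics is approximated within a factor doubly logarithmic in the diversity of link lengths and rates. Rayleigh fading is compared with the non-fading model, for given thresholds, in [8], [9]. The rounding argument of [6] adapts to our question and bounds the loss by $O(\ln N)$. We know of no better earlier upper bound for arbitrary path gains, and of no earlier unbounded lower bound for rates that are tuned to the traffic.

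After describing the model in Section II, we state in Section III the exact order of the loss as a function of the number of nodes and the largest SNR. The estimates of the success function that we need are collected in Section IV. Section V gives the upper bound, in which power control and random activation take the place of rate adaptation at low SINR. Section VI presents the examples showing that neither term of the bound can be improved. The longer proofs are in the Appendix.

## II. Model under Study

The model is the Rayleigh/Rayleigh model of [1]. There are $N$ nodes, and every ordered pair of distinct nodes is a link $l$ with origin $b(l)$ and end $e(l)$. The path gains between nodes are arbitrary nonnegative numbers, and $G_{lj}$ denotes the gain from $b(j)$ to $e(l)$. Noise powers are normalized to $1$. The set $\Pi$ of power allocations consists of all $\vec p\ge 0$ with $\sum_{l:b(l)=u}p_l\le P_u$ for every node $u$. An allocation is *single-receiver* if each node gives positive power to at most one link. We write
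$$I_l=1+\sum_{j\ne l}G_{lj}p_j,\qquad \xi_l=\frac{G_{ll}p_l}{I_l},\qquad S_l=G_{ll}P_{b(l)}$$
for the mean interference plus noise, the SINR without fading, and the mean SNR at full power.

A link may be scheduled at any rate $\mu_l>0$, with threshold $\gamma_l=e^{\mu_l}-1$. Its success probability is
$$q_l(\vec p,\mu_l)=\exp\Big(-\frac{\gamma_l}{G_{ll}p_l}\Big)\prod_{j\ne l}\Big(1+\frac{\gamma_lG_{lj}p_j}{G_{ll}p_l}\Big)^{-1},\tag{1}$$
with $q_l=0$ if $G_{ll}p_l=0$. Lost packets are retransmitted, so the link delivers data at the *goodput* $\mu_lq_l$.

## III. Capacity Regions with Variable and with Fixed Rates

For a rate vector $\vec\mu$ let
$$\Gamma(\vec\mu)=\mathbf{co}\bigcup_{\vec p\in\Pi}\{\vec g\ge0:\ g_l\le\mu_lq_l(\vec p,\mu_l)\ \ \forall l\},\qquad \Gamma=\mathbf{co}\bigcup_{\vec\mu}\Gamma(\vec\mu).$$
Let $\Gamma_1(\vec\mu)$ be defined like $\Gamma(\vec\mu)$, using single-receiver allocations only. By [1, Th. 1], the capacity region $\Lambda$ consists of the input rates $\vec x=(x_u^d)$ for which there are $\vec g\in\Gamma$ and flow variables $g_l^d\ge0$ with
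$$\sum_d g_l^d\le g_l,\qquad x_u^d+\sum_{l:e(l)=u}g_l^d\le\sum_{l:b(l)=u}g_l^d\quad(u\ne d).\tag{2}$$
Replacing $\Gamma$ by $\Gamma(\vec\mu)$ or $\Gamma_1(\vec\mu)$ defines $\Lambda(\vec\mu)$ and $\Lambda_1(\vec\mu)$. The latter is the region that remains under Assumptions 1 and 3 of [1].

**Definition 1.** *The fixed-rate loss $\rho(N,S)$ is the infimum of all $C>0$ with the following property. In every network with at most $N$ nodes and $S_l\le S$ for all $l$, and for every $\vec x\in\Lambda$, there is a vector $\vec\mu$ with $\vec x/C\in\Lambda(\vec\mu)$. The loss $\rho_1(N,S)$ is defined in the same way with $\Lambda_1(\vec\mu)$.*

Clearly $1\le\rho\le\rho_1$. The maximum of any weighted sum of goodputs is attained with a single rate vector, so a comparison of weighted sums cannot detect this loss. It arises because the union of the regions $\Gamma(\vec\mu)$ is not convex.

**Theorem 1.** *For $N\ge16$ and $S\ge16$, both $\rho(N,S)$ and $\rho_1(N,S)$ are*
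$$\Theta\big((\ln\ln\ln N)^2+\min\{\ln N,\ \ln\ln S\}\big),$$
*with absolute implied constants.*

*Proof:* The upper bound is Theorem 2. The lower bound follows from Theorems 3 and 4, together with $\rho\ge1$ and the monotonicity of $\rho$ in both arguments. ∎

**Remark 1.** Allowing a constant number $k$ of rates per link does not change this order. Each link can keep the one rate at which it delivers most, and this costs a factor of at most $k$.

## IV. Properties of the success function

We call a transmission *safe* if $\xi_l\ge\gamma_l$. The function (1) has the following properties.

- **Q.1** $\mu_lq_l\le\ln(1+\xi_l)\le\xi_l$.
- **Q.2** A safe transmission has $q_l\ge1/e$.
- **Q.3** If $\xi_l\le e^{\mu_l/2}$, then $\mu_lq_l\le1$.
- **Q.4** If $G_{lj}p_j\le1$ for all $j$, including $j=l$, then $\mu_lq_l\le\bar\gamma\,2^{-\bar\gamma I_l}$, where $\bar\gamma=\min\{1,\gamma_l\}$.

*Proof:* We drop the index $l$ and assume $\xi>0$. As observed in [4], the inequalities $1+\sum y_j\le\prod(1+y_j)\le e^{\sum y_j}$ give
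$$e^{-\gamma/\xi}\le q\le\frac{\xi}{\xi+\gamma}.$$
The left side proves **Q.2**. The right side gives $\mu q\le\xi\ln(1+\xi+\gamma)/(\xi+\gamma)$, and **Q.1** follows because $\ln(1+y)/y$ is decreasing. Under the hypothesis of **Q.3** it gives $q\le\xi/\gamma\le1/(2\sinh(\mu/2))\le1/\mu$. For **Q.4**, use $1+y\ge2^y$ on $[0,1]$ to obtain $q\le e^{-\gamma}2^{-\bar\gamma(I-1)}$, and note that $\mu e^{-\gamma}\le\gamma e^{-\gamma}\le\bar\gamma2^{-\bar\gamma}$. ∎

For the quantity $\ln(1+\xi_l)$ in **Q.1**, the restriction to a single receiver costs nothing.

**Lemma 1.** *For every $\vec g\in\Gamma$ there is a random single-receiver allocation, taking finitely many values, with $g_l\le\mathbb E\ln(1+\xi_l)$ for all $l$.*

*Proof:* By **Q.1** it suffices to treat one allocation $\vec p$. Each transmitting node gives its total power to one link, chosen with probability equal to that link's share of the total. The quantity $I_l$ depends on nodes other than $b(l)$ only through their total powers, which are unchanged. Suppose link $l$ has share $\alpha>0$ and obtains SINR $\zeta$ when chosen. Its original SINR was $\alpha\zeta/(1+(1-\alpha)\zeta)$, so by concavity
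$$\ln(1+\xi_l(\vec p))=\ln(1+\zeta)-\ln(1+(1-\alpha)\zeta)\le\alpha\ln(1+\zeta).\qquad∎$$

## V. Scheduling with Fixed Rates

At low SINR a link can imitate a smaller rate by transmitting less often. If all links also reduce their mean power, each of them gains enough headroom to compensate for its varying interference. The next lemma makes this precise.

**Lemma 2.** *Let $\vec p$ be a single-receiver allocation, let $h\ge1$, and let $A$ be a set of links with numbers $c_l$ such that*
$$0<\xi_l\le c_l\le1,\qquad h\le I_l\le 2hS_l/c_l\qquad(l\in A).$$
*Set $\gamma_l=c_l/6$. Then there is a random single-receiver allocation supported on $A$ with $\mu_l\,\mathbb P(l\text{ is safe})\ge\xi_l/14$ for all $l\in A$.*

*Proof:* Activate each $l\in A$ independently with probability $\xi_l/c_l$, at power $p_l'=c_lp_l/(2h\xi_l)$. This power is admissible, since $G_{ll}p_l'=c_lI_l/(2h)\le S_l$. The mean power of the link is $p_l/(2h)$. The new interference plus noise therefore has expectation at most $1+I_l/(2h)\le3I_l/(2h)$.

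By Markov's inequality it is at most $3I_l/h$ with probability at least $1/2$, independently of the activation of $l$. In that case an active link has SINR at least $c_l/6$. Finally, $\mu_l=\ln(1+c_l/6)\ge c_l/7$. ∎

Thus, at SINR below $1$, one rate covers all interference levels between $h$ and $2h^2$. Levels above a threshold of order $\ln^2N$ can be handled at constant cost, mainly by random thinning, which is used for given thresholds in [8], [9]. Only $O(\ln\ln\ln N)$ ranges remain. This number is paid once when each link selects a range, and once more when the ranges are served in turn.

**Theorem 2.** *For $N,S\ge16$, $\ \rho_1(N,S)=O\big((\ln\ln\ln N)^2+\min\{\ln N,\ln\ln S\}\big)$.*

*Proof:* See Appendix A. ∎

The rates and the schedule are constructed centrally, and nodes may be silent. The theorem concerns the region $\Lambda_1(\vec\mu)$. It does not assert that the pricing algorithm of [1] attains this region.

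## VI. Networks that Require Variable Rates

### A. Pairs and modes

Both examples consist of *pairs*. Each pair has its own source with power budget $1$, its own destination, and one flow. All gains vanish except those from sources to destinations. No node can relay, so by (2) each flow is carried by the link of its pair. Power on any other link only adds interference and can be set to zero.

There are $M$ *modes*, and pair $l$ is given a set $T_l\subseteq\{1,\dots,M\}$. The *nominal schedule* runs each mode $t$ for one unit of time. In mode $t$ exactly the pairs with $t\in T_l$ transmit, at full power and at rate $\ln(1+\xi_l)$. If $v_l$ is the volume delivered by pair $l$, then $\vec x=\vec v/M\in\Lambda$.

Suppose that $\vec x/C\in\Lambda(\vec\mu)$. Then there is a finite set $\Omega$ of slots, each with a duration and a power allocation, such that
$$|\Omega|=CM,\qquad\int_\Omega\mu_lq_l\ge v_l\quad\text{for every pair }l.\tag{3}$$
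Here $|\cdot|$ denotes total duration, and integrals are sums weighted by duration. To prove $\rho\ge C$ it suffices to show that (3) fails for every $\vec\mu$.

### B. High SNR

In the first example each pair has $m$ modes, with nominal rates roughly proportional to $1,1/2,\dots,1/m$. In the economic reading of [1, Remark 1], where the rate is a price and the goodput a revenue, this is the demand curve for which every single price earns the same revenue. The gains are arranged so that power control and a different division of time cannot make up the difference.

**Theorem 3.** *For all sufficiently large integers $m$, $\ \rho(48m^7,e^{m^7})\ge(\ln m)/114$. Consequently $\rho(N,S)=\Omega(\min\{\ln N,\ln\ln S\})$.*

*Proof:* See Appendix B. ∎

### C. Bounded SNR

At bounded SNR the example has to defeat the schedules of Section V. We let it contain every way of adding pairs one after another, with gains on a finite grid. Given a fixed-rate schedule, we follow one such sequence, always exposing the next pairs to earlier pairs on which the schedule has spent too much power. The new pairs can then be served only by spending too much power again. A logarithmic potential shows that this cannot continue.

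Unfolding an adaptive adversary into a single instance is a known device in graph coloring, see [11]. Our test for excessive power is modelled on the optimality condition for log-optimal portfolios [12, Ch. 16].

**Theorem 4.** *As $N\to\infty$, $\ \rho(N,1)=\Omega\big((\ln\ln\ln N)^2\big)$.*

*Proof:* See Appendix C. ∎

The networks needed here are extremely large, and the content of the theorem is that no constant bound exists and that Theorem 2 has the right order. Neither example has geometric path loss. The order of the loss for planar networks remains open.

**Remark 2.** Theorem 1 also holds in the threshold model, where $q_l=1$ for safe transmissions and $q_l=0$ otherwise. The upper bound uses only **Q.1** and counts only safe transmissions. For the lower bounds, the nominal schedules are safe, and by **Q.2** a fixed-rate threshold schedule keeps a fraction $1/e$ of its goodput under (1).

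## VII. Appendix

### A. Proof of Theorem 2

Fix $\vec g\in\Gamma$, take the random allocation $\vec p$ of Lemma 1, and put $r_l=\mathbb E\ln(1+\xi_l)$. Links with $r_l=0$ are ignored. We say that a set of links is *served in time $\tau$* if there are fixed rates for these links, and a random single-receiver allocation supported on them, such that $\tau\mu_l\mathbb P(l\text{ is safe})\ge r_l$ for each of them.

If the links are partitioned into sets served in times $\tau_i$, then time sharing and **Q.2** give $\vec g/(e\sum_i\tau_i)\in\Gamma_1(\vec\mu)$. Since (2) is homogeneous, it remains to bound $\sum_i\tau_i$.

The links with $r_l\le\ln(1+S_l)/N^2$ are served in time $1$, by letting each transmit alone at full power. For any other link, call an outcome of $\vec p$ *relevant* if $\ln(1+\xi_l)\ge r_l/2$. Relevant outcomes contribute at least $r_l/2$ to $r_l$, and they satisfy
$$r_l/2\le\ln(1+\xi_l)\le N^2r_l.\tag{4}$$
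Let $D=\lceil2\log_2N\rceil+4$, and let $H$ be the least power of two with $H\ge64D\ln N$. Split the relevant outcomes into four cases:

- (a) $\xi_l>1$;
- (b) $\xi_l\le1$ and $I_l<H$;
- (c) $1/H<\xi_l\le1$ and $I_l\ge H$;
- (d) $\xi_l\le1/H$ and $I_l\ge H$.

Assign each link to a case that contributes at least $r_l/8$. From now on we count for each link only the relevant outcomes of its own case.

**Case (a).** By (4), $\ln(1+\xi_l)$ ranges over an interval whose endpoints have ratio at most $\min\{2N^2,\log_2(1+S)\}$. Cover it by $J'=O(\min\{\ln N,\ln\ln S\})$ intervals of the form $[\mu,2\mu]$. Let $\mu_l$ be the left endpoint of the one that contributes most. Use $\vec p$ with the links of the other cases silenced. Then $\mu_l\mathbb P(l\text{ is safe})\ge r_l/(16J')$, so time $16J'$ suffices.

**Case (b).** Put $h_0=1$ and $h_{k+1}=2h_k^2$. The least $J$ with $h_J\ge H$ is $O(1+\ln\ln\ln N)$. Assign each link to a range $h_k\le I_l<h_{k+1}$, $k<J$, that contributes at least $r_l/(8J)$, and set $c_l=\min\{1,S_l/h_k\}$. In this range $\xi_l\le c_l$ and $I_l<2h_k^2\le2h_kS_l/c_l$. Applying Lemma 2 with $h=h_k$ in each outcome serves the links of one range in time $112J$. All ranges together need time $112J^2$.

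**Case (c).** Here $H\le I_l\le S_l/\xi_l\le HS_l$. Lemma 2 with $h=H$ and $c_l=1$ serves these links in time $112$.

**Case (d).** Let $E_{l,k}$ be the set of counted outcomes with $2^{-k-1}<\xi_l\le2^{-k}$. By (4), $r_l/2\le\xi_l\le2N^2r_l$. Hence at most $D$ of these sets are nonempty, and for them $2^{-k}\le1/H$.

The numbers $\delta_{l,k}=2^{-k}\mathbb P(E_{l,k})$ sum to at least $r_l/8$. Discard those smaller than $1/(2D)$ times their sum. The remaining ones have a sum $\delta_l\ge r_l/16$, and $f_{l,k}=\delta_{l,k}/\delta_l\ge1/(2D)$.

Each link independently draws, once and for all, a remaining index $k_l$ with probabilities $f_{l,k}$, and fixes $\gamma_l=H2^{-k_l}/32$. In an outcome belonging to $E_{l,k_l}$ it transmits at power $p_l$, independently of the other links, with probability
$$\frac1{Hf_{l,k_l}}\le\frac{2D}H\le\alpha:=\frac1{32\ln N}.$$
In all other outcomes it is silent.

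Fix $l$, condition on $k_l$, and fix an outcome in $E_{l,k_l}$. Put $y_j=\gamma_lG_{lj}p_j/(G_{ll}p_l)$. Since $\gamma_l/\xi_l\le H/16$ and $I_l\ge H$, we have
$$\sum_{j\ne l}y_j\le H/16,\qquad \gamma_l/(G_{ll}p_l)\le1/16.$$
A transmission of $l$ is therefore safe if the sum of $\min\{1,y_j\}$ over the other transmitting links is at most $1/2$. Given all drawn indices, this sum has expectation
$$X=\sum_{j\ne l}\phi_j\min\{1,y_j\},$$
where $\phi_j$ is the probability that $j$ transmits in the fixed outcome. If $X\le1/4$, the transmission is safe with probability at least $1/2$.

As functions of the drawn indices, the $\phi_j$ are independent and lie in $[0,\alpha]$. Their means are at most $1/H$, because the outcome lies in at most one set $E_{j,k}$ for each $j$. Hence $\mathbb EX\le1/16$. Using $e^y\le1+(e-1)y$ on $[0,1]$,
$$\mathbb P(X>1/4)\le\exp\Big(\frac{e-1}{16\alpha}-\frac1{4\alpha}\Big)\le e^{-1/(8\alpha)}=N^{-4}.$$
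By Markov's inequality, the outcomes with $X>1/4$ carry more than half of the mass of $E_{l,k_l}$ with probability at most $2N^{-4}$. There are fewer than $N^2$ links, so some choice of indices avoids this for all of them. For that choice, since $\mu_l\ge\gamma_l/2$,
$$\mu_l\mathbb P(l\text{ is safe})\ge\frac{\gamma_l}2\cdot\frac{\mathbb P(E_{l,k_l})}2\cdot\frac1{Hf_{l,k_l}}\cdot\frac12=\frac{\delta_l}{256}\ge\frac{r_l}{4096}.$$
The total time over all cases is $16J'+112J^2+O(1)$. ∎

### B. Proof of Theorem 3

**The modes.** Let $M=m^7$ and $n=24M$. Each of $n$ pairs draws modes $t_l(1),\dots,t_l(m)$ uniformly, all draws being independent. These form $T_l$. For a nonnegative function $a$ on the modes put
$$a^*(l)=\max_{k\le m}\frac1k\sum_{i\le k}a(t_l(i)).$$
We use the maximal inequality [13]: if $Z_1,Z_2,\dots$ are i.i.d. and nonnegative, then $\mathbb P(\sup_k\frac1k\sum_{i\le k}Z_i>y)\le\mathbb EZ_1/y$ for $y>0$.

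If $a$ is integer valued with sum at most $2M$, this gives $\mathbb P(a^*(l)>8)\le1/4$. By Hoeffding's inequality, more than $n/2$ pairs have $a^*(l)>8$ with probability at most $e^{-n/8}=e^{-3M}$. There are $\binom{3M}{M}\le8^M$ such functions. So with probability tending to $1$, each of them has $a^*(l)\le8$ for at least $12M$ pairs.

In the bipartite incidence multigraph of pairs and modes, the expected number of cycles of length $2k$ is at most $(nm^2/M)^k=(24m^2)^k$. For $k\le3$ this is $o(M)$. As in [10], delete one pair from each such cycle. For large $m$ we obtain a system with the following properties.

1. The $m$ modes of a pair are distinct, and two pairs share at most one mode.
2. If every two members of a set of pairs share a mode, then one mode is common to all of them. (Otherwise there would be a cycle of length $6$.)
3. Every nonnegative integer function $a$ with sum at most $2M$ has $a^*(l)\le8$ for at least $11M$ pairs.

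**The gains.** Put $G_{ll}=e^M$. For $j\ne l$ put $G_{lj}=e^{M-M/k}$ if $t_l(k)\in T_j$, and $G_{lj}=e^M$ if the two pairs share no mode. The network has at most $48m^7$ nodes, and all SNRs are at most $e^M$. In the nominal mode $t_l(k)$ we have $\xi_l\ge e^{M/k}/n$, so $\ln(1+\xi_l)\ge M/(2k)$ for large $m$. By **Q.2**,
$$v_l\ge\frac M6\ln m.\tag{5}$$

**Fixed-rate schedules.** Assume (3). Call a pair *strong* in a slot if $\xi_l>1$. If $j\ne l$ and $p_l\le p_j$, then $\xi_l\le G_{ll}/G_{lj}$. Hence any two strong pairs share a mode. By properties 1 and 2, a slot with at least two strong pairs determines a unique mode common to them. Let $\theta(t)$ be the total duration of the slots that determine $t$, so that $\sum_t\theta(t)\le CM$.

In each slot with a strong pair, name one strong pair of largest power the *leader*. By **Q.1** its goodput is at most $2M$. If $l$ is strong but is not the leader, the slot determines some mode $t_l(k)$, and comparison with the leader gives $\xi_l\le e^{M/k}$. By **Q.3**, a pair that is not the leader therefore has goodput at most $1$, unless the slot determines a mode $t_l(k)$ with $k\le2M/\mu_l$. If $l$ is leader for total time $\ell_l$, it follows that
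$$\int_\Omega\mu_lq_l\le2M\ell_l+CM+\mu_l\sum_{k\le\min\{m,\,2M/\mu_l\}}\theta(t_l(k))\le2M\ell_l+CM+2M\theta^*(l).$$
Property 3, applied to $a=\lceil\theta/C\rceil$, gives $11M$ pairs with $\theta^*(l)\le8C$. Since $\sum_l\ell_l\le CM$, one of them has $\ell_l\le C$ and delivers at most $19CM$. Comparison with (5) yields $C\ge(\ln m)/114$.

For given $N$ and $S$, take the largest $m$ with $48m^7\le N$ and $m^7\le\ln S$. When no sufficiently large $m$ exists, use $\rho\ge1$. ∎

### C. Proof of Theorem 4

Let $K$ be a large integer, and put
$$\lambda=K^2,\quad m=\lambda^K,\quad M=m^{20},\quad R=M^4,\quad n=M^6,\quad B=\sum_{j=2}^K\frac1j,\quad C=\frac{B^2}{40000}.$$
For large $K$ we have $1\le C\le K$, $B>256$, $32CB\le\lambda$ and $m2^{-\lambda}\le1/\lambda$. For each *class* $j=2,\dots,K$ put $h_j=\lambda^{j-2}$ and $m_j=\lceil h_j/j\rceil$. Then
$$1/j\le m_j/h_j\le2/j,\qquad\sum_jm_j\le m.$$
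For positive integers $i,j$ define $\kappa(i,j)=\sqrt{i/(j-i)}$ if $i<j$, and $\kappa(i,j)=0$ otherwise. We shall use twice the inequality
$$\sum_{j>i}\frac{\kappa(i,j)}j\le\int_i^\infty\sqrt{\frac i{y-i}}\,\frac{dy}y=\pi.\tag{6}$$

**Step 1: The network.** There is one pair for each sequence $(a_1,\dots,a_k)$ with $1\le k\le n$, where each $a_i$ consists of a subset of $\{1,\dots,M\}$ and $i-1$ numbers from $\{0,1/n,\dots,1\}$. The last entry $a_k$ specifies the mode set of the pair and the gains with which its destination hears the sources of its $k-1$ proper prefixes. Its direct gain is $1$, and it hears no other source.

All SNRs are at most $1$, and **Q.4** applies to every pair. The number of nodes is at most
$$2n\big(2^M(n+1)^n\big)^n\le\exp(M^{13})=\exp\exp(520K\ln K).$$
For large $N$ we may therefore take $K=\lfloor\sqrt{\ln\ln N}\rfloor$, which gives $C=\Omega((\ln\ln\ln N)^2)$. We assume that (3) holds and derive a contradiction.

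**Step 2: The records.** We extend a sequence, initially empty, in $Mm^6$ rounds. Each round appends $3mR$ pairs, called *candidates*, which is possible because $3Mm^7R\le n$. It then retains $R$ of them as a *group* $s$. The members of a group have a common mode set $T_s$ with $|T_s|\le m$. Their average power in the fixed-rate schedule is a function $z_s:\Omega\to[0,1]$.

We maintain the following conditions, starting with no marks and with empty lists.

- Each mode lies in at most $m^8$ of the sets $T_s$.
- Each slot is *marked* by at most two groups. If $s$ marks a slot, then $z_s\ge M^{-2}$ there. Two groups that mark the same slot have exactly one common mode.
- For each mode $t$ and each $j=1,\dots,K$ there is a list $A_{t,j}$ of groups with $t\in T_s$. No group occurs in two lists.

Let $\Omega_t$ be the set of twice-marked slots whose two groups share mode $t$. These sets are disjoint. Define the functions
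$$Y_{t,j}=\frac{1+\sum_{s\in A_{t,j}}z_s}{m+|A_{t,j}|}\in(0,1].$$
The *depth* of a slot in $\Omega_t$ is the integer $i\ge1$ with $\lambda^{-i}<Y_{t,1}\le\lambda^{1-i}$. On a slot of $\Omega_t$ with depth $i$, put $w_{t,1}=1$ and $w_{t,j}=\kappa(i,j)$ for $j\ge2$. Outside $\Omega_t$ these weights are zero. Write $W_{t,j}=\int w_{t,j}$.

**Step 3: The candidates of a round.** By (6),
$$\sum_{j=2}^K\frac1j\sum_tW_{t,j}\le\pi CM.$$
Hence the set $\mathcal J$ of classes with $\sum_tW_{t,j}\le2\pi CM/B$ satisfies $\sum_{j\in\mathcal J}1/j\ge B/2$.

Call two modes *neighbors* if they are equal or lie in a common $T_s$, and *close* if they have a common neighbor. A mode has at most $m^9$ neighbors and is close to at most $m^{18}$ modes. For each $j\in\mathcal J$ we select, one at a time, $m_j$ modes $t$ *of class $j$* such that

1. $|\Omega_t|\le4C$;
2. $W_{t,j}\le8\pi C/B$;
3. $t$ lies in fewer than $m^8$ sets $T_s$;
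4. $t$ is not close to any mode already selected in this round.

The four conditions exclude at most $M/4$, $M/4$, $M/m$ and $M/m$ modes respectively, so a choice is always available. Let $T$ be the set of selected modes. By condition 4, $|T\cap T_s|\le1$ for every earlier group.

All candidates receive the mode set $T$ and the following gains.

- Each member of a group with $T_s\cap T=\emptyset$ is heard with gain $1$.
- If $t\in T$ has class $j$ and $A$ is one of $A_{t,1}$ and $A_{t,j}$, each member of a group in $A$ is heard with gain $h_j/(R(m+|A|))$, rounded up to a multiple of $1/n$.
- All other cross gains are zero.

In a nominal mode $t\in T$ of class $j$, the only active interferers of a candidate belong to $A_{t,1}$ or $A_{t,j}$. Rounding adds at most $1$ in total, so $I\le2+2h_j\le4h_j$. By **Q.2** the nominal goodput is at least $\ln2/(4eh_j)\ge1/(16h_j)$. Every candidate therefore has nominal volume
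$$v\ge\sum_{j\in\mathcal J}\frac{m_j}{16h_j}\ge\frac B{32}.\tag{7}$$
In the fixed-rate schedule, because $h_j\le m$, every candidate experiences in every slot
$$I\ge h_j\max\{Y_{t,1},Y_{t,j}\}\qquad(t\in T\text{ of class }j).\tag{8}$$

Call a slot *blocked* if it is marked by a group with $T_s\cap T=\emptyset$. Let $F$ be the set of unblocked slots with at most one mark. We claim that every other unblocked slot lies in some $\Omega_t$ with $t\in T$. Let its marks be $s,s'$, with common mode $t$. There are modes $t_1\in T\cap T_s$ and $t_2\in T\cap T_{s'}$. Both are neighbors of $t$, so they coincide by condition 4. Hence they equal $t$, which proves the claim.

**Step 4: Every candidate fails a test.** Let $p:\Omega\to[0,1]$ be the power of a candidate, $\mu$ its rate and $q$ its success probability. Consider the tests
$$\int_Fp\le2,\tag{9}$$
$$\int w_{t,k}\frac p{Y_{t,k}}\le3W_{t,k}\qquad(t\in T\text{ of class }j,\ \ k\in\{1,j\}).\tag{10}$$
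Suppose the candidate passes all of them. By **Q.1**, $\mu q\le p/I\le p$. It therefore delivers at most $2$ in $F$. In blocked slots $I\ge RM^{-2}=M^2$, so it delivers at most $C/M\le1$ there.

It remains to bound the volume in $\Omega_t$ for $t\in T$ of class $j$. With $\bar\gamma$ as in **Q.4**, define the integer $\vartheta\ge3$ by $\lambda^{2-\vartheta}<\bar\gamma\le\lambda^{3-\vartheta}$. Since the rate is fixed, the same $\vartheta$ applies to all classes. Put
$$\beta_j=\begin{cases}0,&j\le\vartheta-2,\\ \sqrt{j-1},&j\in\{\vartheta-1,\vartheta\},\\ \kappa(\vartheta,j),&j>\vartheta.\end{cases}$$
By (6) and $\sqrt{j-1}/j\le1/2$, we have $\sum_j\beta_j/j\le\pi+1$. We claim that
$$h_j\int_{\Omega_t}\mu q\le\frac{16C}\lambda+\frac{24\pi C}B\beta_j.\tag{11}$$
If $j\le\vartheta-2$, then $h_j\mu q\le h_j\bar\gamma\le1/\lambda$ by **Q.4**, and (11) follows from $|\Omega_t|\le4C$. Otherwise we split $\Omega_t$ according to the depth $i$.

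- *$i<j-\vartheta$.* By (8), $\bar\gamma I\ge\lambda^{j-\vartheta-i}\ge\lambda$. Then **Q.4** gives $h_j\mu q\le m2^{-\lambda}\le1/\lambda$. These slots contribute at most $4C/\lambda$.
- *$i\ge j$.* Here $h_jY_{t,1}\le1/\lambda$, so $h_j\mu q\le p/(\lambda Y_{t,1})$. By (10) with $k=1$ these slots contribute at most $12C/\lambda$.
- *$\max\{1,j-\vartheta\}\le i<j$.* Since $\kappa(i,j)$ increases with $i$ in this range, $\beta_jw_{t,j}\ge1$. By (8), $h_j\mu q\le p/Y_{t,j}$. By (10) with $k=j$ these slots contribute at most $3\beta_jW_{t,j}\le24\pi C\beta_j/B$.

This proves (11). Summing over $T$ and using $m_j/h_j\le2/j$, the candidate delivers at most
$$3+\frac{32CB}\lambda+\frac{48\pi(\pi+1)C}B\le4+\frac{625C}B=4+\frac B{64}<\frac B{32}.$$
This contradicts (3) and (7). Hence every candidate fails a test.

**Step 5: Updating the records.** There are at most $3m$ tests, so some $R$ candidates fail the same one. They form the new group $s$, with $T_s=T$. The tests are linear in $p$, so $z_s$ fails this test as well.

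- If the test is (9), let $s$ mark all slots of $F$ in which $z_s\ge M^{-2}$. Their duration exceeds $2-C/M\ge1$. Then empty all lists of all modes in $T$.
- If the test is (10) with indices $(t,k)$, append $s$ to $A_{t,k}$. If $k=1$, also empty $A_{t,2},\dots,A_{t,K}$.

A slot that receives its second mark was unblocked, so its two groups share exactly one mode, which lies in $T$. The conditions of Step 2 are thus preserved. Moreover, whenever a weight function $w_{t,k}$ changes, the list $A_{t,k}$ is emptied.

**Step 6: Counting the rounds.** We first show that every list always has fewer than $m^2$ entries. Suppose a list has $u\ge1$ entries, with average powers $z_1,\dots,z_u$ in order of insertion. All of them failed (10) with the same weight function $w$, and in particular $W=\int w>0$. With $\Sigma_a=1+z_1+\dots+z_a$, the failures read
$$\int w\,\frac{z_{a+1}}{\Sigma_a}>\frac{3W}{m+a}\qquad(0\le a<u).$$
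Using $\ln(1+y)\ge y\ln2$ on $[0,1]$ and $3\ln2>2$, we obtain
$$W\ln(1+u)\ge\int w\ln\Sigma_u=\sum_{a<u}\int w\ln\Big(1+\frac{z_{a+1}}{\Sigma_a}\Big)>2W\sum_{a<u}\frac1{m+a}\ge2W\ln\Big(1+\frac um\Big).$$
Hence $1+u>(1+u/m)^2$, which forces $u<m^2$.

Each slot is marked at most twice, so at most $2CM$ rounds place marks. For a given mode $t$, the marking rounds with $t\in T$ divide the process into epochs. Summed over all modes, there are at most $M+2CMm$ epochs.

Within one epoch, $A_{t,1}$ receives fewer than $m^2$ groups. These insertions divide the epoch into at most $m^2$ parts, and in each part every other list of $t$ receives fewer than $m^2$ groups. An epoch therefore accounts for at most $Km^4$ insertions. The total number of rounds is at most
$$2CM+(M+2CMm)Km^4\le5K^2Mm^5<Mm^6.$$
But Steps 3 to 5 can be carried out in each of the $Mm^6$ rounds. This contradiction shows that (3) is impossible, and so $\rho(N,1)\ge C$. ∎

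## References

[1] A. Giovanidis and S. Stańczak, "Stability and distributed power control in MANETs with outages and retransmissions," arXiv:0908.2542, 2009. Journal version: "Stability and distributed power control in MANETs with per hop retransmissions," *IEEE Trans. Commun.*, 2011.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[3] M. J. Neely, E. Modiano and C. E. Rohrs, "Dynamic power allocation and routing for time-varying wireless networks," *IEEE J. Sel. Areas Commun.*, 2005.

[4] S. Kandukuri and S. Boyd, "Optimal power control in interference-limited fading wireless channels with outage-probability specifications," *IEEE Trans. Wireless Commun.*, 2002.

[5] J. Luo, C. Rosenberg and A. Girard, "Engineering wireless mesh networks: joint scheduling, routing, power control and rate adaptation," *IEEE/ACM Trans. Netw.*, 2010.

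[6] T. Kesselheim, "Approximation algorithms for wireless link scheduling with flexible data rates," arXiv:1205.1331, 2012.

[7] M. M. Halldórsson and T. Tonoyan, "Universal framework for wireless scheduling problems," arXiv:1705.10104, 2017.

[8] J. Dams, M. Hoefer and T. Kesselheim, "Scheduling in wireless networks with Rayleigh-fading interference," *Proc. ACM SPAA*, 2012.

[9] M. M. Halldórsson and T. Tonoyan, "Wireless link capacity under shadowing and fading," arXiv:1706.05269, 2017.

[10] P. Erdős, "Graph theory and probability," *Canad. J. Math.*, 1959.

[11] T. Krawczyk and B. Walczak, "On-line approach to off-line coloring problems on graphs with geometric representations," *Combinatorica*, 2017.

[12] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[13] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.
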